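# ComENet without Message Passing: Exact Limits of Generic Completeness for Unordered Geometries of 3D Molecular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

ComENet attaches a distance and three angles to every directed edge of a 3D molecular graph. Its completeness guarantee assumes that we know which numbers belong to which edge. We ask how much of this information can be discarded, for graphs of minimum degree at least two and generic conformations. If no node and no pair of adjacent nodes disconnects the graph, all of it can: the four geometries, sorted into four separate lists, determine the graph and its conformation up to relabeling and SE(3). For every connected graph, we classify the structures that share its multiset of 4-tuples. They arise by regluing blocks and by half-turns at pairs of mutually nearest nodes. We also prove that the lists of all bond lengths, bond angles and torsions determine a generic 2-connected 3D graph among those with the same number of nodes, except that complete graphs are determined only up to reflection. These results cover flexible structures such as rings, whereas guarantees for unordered distances require global rigidity. Examples show that the connectivity and genericity assumptions cannot be dropped, and that very high precision can be necessary.

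## 1 Introduction

Invariant 3D graph networks first convert coordinates into relative geometries and then combine them by message passing. For ComENet, Wang et al. [1] showed that one tuple $(d,\theta,\phi,\tau)$ per directed edge determines a connected 3D graph, provided the angles are defined. The tuples take $O(nk)$ time to compute, where $n$ is the number of nodes and $k$ is the average degree.

This guarantee concerns a table whose rows are indexed by the edges of a known graph. A model without message passing sees only the multiset of rows. A model that pools each geometry separately does not even know which numbers share a row. On an open chain these losses are fatal, because rotation angles can be permuted freely. Around a cycle, however, the geometries must fit together.

In this work, we determine when cycles restore the missing information. All graphs have minimum degree at least two, and the completeness results concern generic conformations. **The contributions are as follows.** (i). For every connected graph, we classify all 3D graphs with the same multiset of tuples. This decides exactly when message passing can be removed. (ii). If no node or adjacent pair disconnects the graph, four sorted lists are already complete. (iii). With all bond angles and torsions, 2-connectivity suffices, up to a reflection for complete graphs. (iv). We give lower bounds on ambiguity and on precision.

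**Relations with Prior Work.** The closest result is due to Gortler, Theran and Thurston [3], who extended a theorem of Boutin and Kemper [2]. They showed that unordered edge lengths and the number of nodes determine a generic, globally rigid 3D graph up to isometry. For $n\ge5$, such a graph must be 4-connected and have at least $3n-5$ edges [4]. Our results apply to graphs with as few as $n$ edges, and ComENet's lists also recover chirality.

We take from [2, 3] the idea of extending one generic coincidence to the set of all measurements. Lemma 3 is essentially due to Gortler and Thurston [5], and our two operations are restrictions of Whitney's [6]. The new steps identify individual angles and dihedrals by collapsing the graph onto triangles and tetrahedra, and determine which of Whitney's operations survive.

## 2 The Proposed Unordered Representations

### 2.1 Notations & Definitions

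**Notations.** A 3D graph $(G,P)$ consists of a simple graph with $n$ nodes, $m$ edges and minimum degree at least two, together with positions $\mathbf p_i\in\mathbb R^3$. We ignore atom types. Two 3D graphs are *equivalent* if a graph isomorphism and an element of SE(3) carry one to the other. The neighbors of $i$ form the set $\mathcal N_i$. An *arc* $ij$ is an edge directed away from its *tail* $i$. A *block* is a bridge or a maximal 2-connected subgraph.

The dihedral $[a,b]_{ij}\in\mathbb R/2\pi\mathbb Z$ is the right-handed angle about $\mathbf p_j-\mathbf p_i$ from the half-plane containing $a$ to the half-plane containing $b$. Its *axis* is $\{i,j\}$ and its *tips* are $\{a,b\}$. The *sides* of an angle $\angle(a,i,b)$ are the edges $ia$ and $ib$.

Following [1], the *references* $f_i$ and $s_i$ are the nearest and second nearest neighbors of $i$. Put $f_{i\backslash j}=f_i$ if $j\ne f_i$, and $f_{i\backslash j}=s_i$ otherwise. The tuple of arc $ij$ consists of

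$$d_{ij}=\|\mathbf p_j-\mathbf p_i\|,\quad \theta_{ij}=\angle(f_i,i,j),\quad \phi_{ij}=[s_i,j]_{if_i},\quad \tau_{ij}=[f_{i\backslash j},f_{j\backslash i}]_{ij}.$$

Both arcs of an edge have the same $d$ and $\tau$. The arc $if_i$ is *first* and has $\theta=\phi=0$ by convention. The arc $is_i$ is *second* and has $\phi=0$. All other arcs are *ordinary*. A pair $\{u,v\}$ is *mutual* if $f_u=v$ and $f_v=u$.

A 3D graph is *regular* if the tuples are well defined: the references are unique, and $f_i,i,j$ are not collinear for $j\in\mathcal N_i\setminus\{f_i\}$.

**Definition 1 (Unordered representations).**

- The *bag* is the multiset of tuples of all arcs.
- The *four lists* are the separate multisets of $d$ over edges, $\theta$ over non-first arcs, $\phi$ over ordinary arcs, and $\tau$ over edges.
- The *full lists* are the multisets of all edge lengths, all angles between adjacent edges, and all torsions $[a,b]_{ij}$ of four-node paths $a,i,j,b$. They are defined when no three-node path is collinear.

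**Definition 2 (Completeness).** A representation is *complete at* $(G,P)$ if every 3D graph on $n$ nodes for which it is defined and takes the same value is equivalent to $(G,P)$.

A statement holds for *generic* $P$ if it holds outside a closed set of measure zero depending only on $G$. We always include among the exceptions those $P$ with two equal edge lengths, three collinear nodes or four coplanar nodes. The competing 3D graph in Definition 2 need not be generic or connected.

### 2.2 Relative Poses via Rotation Angles

Let $F_i\in\mathrm{SE}(3)$ be the frame with origin $\mathbf p_i$, with $z$-axis towards $f_i$, and with $s_i$ in the half-plane $y=0$, $x>0$. Write $R_y,R_z$ for coordinate rotations and $X$ for the half-turn about the $x$-axis. Let $Z(d,\tau)$ translate by $d$ along the $z$-axis and rotate by $\tau$ about it.

Set $Q_{ij}=I$ for a first arc, and $Q_{ij}=R_z(\phi_{ij})R_y(\theta_{ij})R_z(\pi)$ otherwise. The frame $F_iQ_{ij}$ has its $z$-axis towards $j$ and its $x$-axis on the side of $f_{i\backslash j}$. Hence the *pose* of the arc is

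$$g_{ij}:=F_i^{-1}F_j=Q_{ij}\,Z(d_{ij},\tau_{ij})\,X\,Q_{ji}^{-1}.\tag{1}$$

A cycle *closes* if the product of its poses is the identity. This is the classical ring closure condition [8].

We will twice use the following **insertion rule**. Suppose that, for some arcs $ij$, we multiply $g_{ij}$ on the left by a motion $h_{ij}$, and $g_{ji}$ on the right by its inverse. The product around a cycle then becomes conjugate to a product of motions $(F_ih_{ij}F_i^{-1})^{\pm1}$, one for each altered arc whose edge lies on the cycle. This follows by substituting $g_{ij}=F_i^{-1}F_j$.

### 2.3 Ambiguities via Twists and Regluing

Regard each arc as carrying its tuple and its type. An *assembly* assigns the arcs to tails, keeping opposite arcs paired. It is *admissible* if the resulting graph is simple and every node has exactly one first and one second arc, which are its shortest and second shortest arcs. We use two operations on assemblies.

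**Twist.** Choose a mutual pair $\{u,v\}$ and a component $K$ of $G-\{u,v\}$ adjacent to both nodes. Exchange the tails $u$ and $v$ on all arcs leading into $K$.

**Regluing.** Separate the graph into its blocks. Then identify nodes in any way that produces a connected graph with those same blocks.

Both operations preserve the closure of all cycles. For regluing, this holds because every cycle lies in one block. For a mutual pair, (1) gives $g_{uv}=ZX$, so $g_{uv}^2=I$. Thus $H=F_vF_u^{-1}$ is a half-turn exchanging $F_u$ and $F_v$. Applying $H$ to all frames in $K$ realizes the twisted assembly with unchanged poses.

### 2.4 From One Conformation to All Conformations

We now freeze the references of a given 3D graph and let its positions vary, even where the references cease to be nearest. Let $\mathcal T(P)$ be the labeled vector of entries of either the four lists or the full lists. Its coordinates are lengths in $(0,\infty)$, angles in $(0,\pi)$, and dihedrals in $\mathbb R/2\pi\mathbb Z$. Let $Y$ be the product of these ranges.

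The domain $\Omega$ of $\mathcal T$ consists of all $P$ for which no angle coordinate has three collinear nodes. Put $M=\mathcal T(\Omega)$. Primes denote the corresponding objects of a second 3D graph. All lemmas are proved in Appendix A.

**Lemma 1.** *If $G$ has $c$ components, $M$ is a closed, connected analytic submanifold of $Y$ of dimension $3n-6c$. If $c=1$, then $\mathcal T(P)$ determines $P$ up to SE(3). For ComENet's coordinates, $M$ consists exactly of the vectors for which all cycles close.*

**Lemma 2.** *Let $G$ be connected, let $P$ be generic, and let $(G',P')$ have $n$ nodes. Suppose that a bijection $\sigma$ of coordinates, preserving each list, takes $\mathcal T(P)$ to $\mathcal T'(P')$. Then $G'$ is connected and $\sigma(M)=M'$.*

In the remaining lemmas we assume the setting of Lemma 2 and identify the edges of $G$ and $G'$ through their length coordinates. The proofs use only the conclusion of Lemma 2 and the equality of lengths at $P$ and $P'$. They therefore apply with the two graphs exchanged.

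**Lemma 3.** *The graphs $G$ and $G'$ have the same cycles as edge sets, and hence the same blocks as edge sets.*

**Lemma 4.** *If the sides of an angle coordinate lie on a common cycle, $\sigma$ matches it to an angle with the same sides.*

## 3 Merits of the Unordered Representations

### 3.1 Geometric Completeness of the Bag

**Proposition 1.** *Let $G$ be connected and $P$ generic. The regular 3D graphs with the same bag as $(G,P)$ are exactly the realizations of the admissible assemblies obtained from $G$ by twists followed by a regluing. Each such assembly has one realization up to SE(3).*

*Proof.* All cycles of such an assembly close by Sec. 2.3, so Lemma 1 gives a unique realization. Admissibility ensures that its frozen references are its true references.

Conversely, let $(G',P')$ have the same bag, and match arcs with equal tuples. Opposite arcs remain paired because edge lengths are distinct. First arcs are recognized by $\theta=0$, so $G'$ has $n$ nodes. Exactly $n$ other tuples have $\phi=0$, so second arcs also match. Lemmas 2–4 therefore apply. We also need the following lemma.

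**Lemma 5.** *For ComENet's coordinates, let $e$ be an edge of a block $\beta$ that contains a cycle. Then $e$ is first at equally many ends in $G$ and $G'$. If it is first at one end, that end meets the same edges of $\beta$ in both graphs. If it is first at both ends, the edges of $\beta$ at these ends agree up to twists at $e$.*

Fix a block $\beta$ with a cycle and a node $i$ of $\beta$.

*Case (1): the edge $if_i$ lies in $\beta$.* For every other arc $ij$ of $\beta$, Lemma 4 says that $\theta_{ij}$ has the same sides in $G'$. So the tail of this arc in $G'$ has $if_i$ as its first edge. Lemma 5 determines that tail up to twists. By symmetry, these nodes of $G'$ receive no further arcs of $\beta$.

*Case (2): the edge $if_i$ does not lie in $\beta$.* Start from any point of $M$, and let $h\neq I$ be a small rotation about the $y$-axis. For each arc $ij$ of $\beta$, rotate the direction $(\theta_{ij},\phi_{ij})$ by $h$. This keeps $\theta_{ij}$ in $(0,\pi)$ and preserves $\phi=0$ for a second arc. The new matrix $\widetilde Q_{ij}$ satisfies $hQ_{ij}=\widetilde Q_{ij}R_z(\eta_{ij})$ for some $\eta_{ij}$. After adding $\eta_{ij}$ to $\tau_{ij}$, the new pose is $hg_{ij}$. Every cycle of $G$ still closes, because $h$ cancels at $i$. The new vector thus lies in $M=M'$.

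Take two arcs of $\beta$ at $i$ and a cycle containing their edges. Suppose their tails in $G'$ are distinct nodes $a$ and $b$. By the insertion rule,

$$(F'_ahF_a'^{-1})^{\pm1}(F'_bhF_b'^{-1})^{\pm1}=I.$$

The two rotations have the same axis, so $b$ lies on the $y$-axis of $F'_a$. This would hold throughout $\Omega'$, which is impossible. Hence all arcs of $\beta$ at $i$ have one tail in $G'$. By symmetry, that tail has no other arcs of $\beta$.

The blocks of $G'$ are therefore those of $G$ after twists. Since $G'$ is connected, it is a regluing of them. It is admissible because $(G',P')$ is regular and the types of arcs match. ∎

For a mutual pair $\{u,v\}$, call a component $K$ of $G-\{u,v\}$ *free* if every edge between $K$ and $\{u,v\}$ is longer than both $us_u$ and $vs_v$.

**Corollary 1.** *Let $G$ be 2-connected and $P$ generic, with $q$ free components in total over all mutual pairs. Exactly $2^q$ inequivalent regular 3D graphs have its bag. In particular, the bag is complete at $(G,P)$ if and only if $q=0$.*

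*Proof.* There is only one block. Twists at different pairs move different arcs. They also preserve which arcs lead to a common component, since contracting all mutual pairs always gives the same graph.

At $\{u,v\}$, each node must keep one second arc. So the components containing $s_u$ and $s_v$ are either both twisted or both untwisted. Twisting every component only renames $u$ and $v$, so we may assume the latter. The assembly is then admissible exactly when all twisted components are free.

An equivalence preserves the distinct edge lengths, and hence preserves the set of edges at the common end of $uv$ and $us_u$. Different choices are therefore inequivalent. ∎

### 3.2 Geometric Completeness of the Four Lists

**Proposition 2.** *Suppose that $G$ is 2-connected and that $G-\{i,j\}$ is connected for every edge $ij$. Then the four lists are complete at $(G,P)$ for generic $P$.*

*Proof.* Let $(G',P')$ have the same lists, and let $\sigma$ match equal entries. There is only one component to twist at each mutual pair. By Lemma 5, the set of edges at each node of $G$ is therefore the set of edges at a node of $G'$. This gives a graph isomorphism, and we take $G'=G$.

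Labeled lengths now agree, so references agree. By Lemma 4, $\sigma$ fixes all angle coordinates. The next lemma handles dihedrals.

**Lemma 6.** *For either choice of coordinates, suppose that $G'=G$ is 2-connected, that $\mathcal T'=\mathcal T$, and that $\sigma$ fixes all lengths and angles. If a dihedral with axis $\{i,j\}$ has distinct tips in one component of $G-\{i,j\}$, then $\sigma$ matches it to a dihedral with the same axis and tips.*

Each edge has one rotation angle, so $\sigma$ fixes every $\tau$ with distinct tips. The remaining $\tau$ vanish identically. Two different $\phi$-coordinates can share their axis and tips only at the two ends of a mutual pair, and their values then agree up to sign. Thus $\sigma$ acts on $M$ by negating some coordinates $\phi_{uj}$ whose tails belong to mutual pairs.

Suppose that $\phi_{uj}$ is negated, and put $v=f_u$. Join $j$ to $s_u$ by a path in $G-\{u,v\}$, and complete it to a cycle through $u$. Negating $\phi_{uj}$ multiplies $g_{uj}$ on the left by $R_z(-2\phi_{uj})$. By the insertion rule, a certain product of rotations equals the identity throughout $\Omega$.

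Exactly one factor comes from $\{u,v\}$. It rotates by $\pm2\phi_{uj}$ about the line $uv$. Every other factor comes from a mutual pair disjoint from $\{u,v\}$, and is continuous wherever no triple containing that pair is collinear.

Choose distinct positions in which $\{u,v,s_u\}$ is the only collinear triple. Approach them by moving $s_u$ towards the line from different directions. The other factors have fixed limits, while $\phi_{uj}$ can take any value. This is a contradiction.

So $\sigma$ acts as the identity on $M$. Hence $\mathcal T(P')=\mathcal T(P)$, and Lemma 1 finishes the proof. ∎

The hypothesis holds for all rings and all 3-connected graphs, including fullerene cages. It also holds for the cutoff graph of any connected molecule with $n\ge3$ whose bonds are shorter than one third of the cutoff. Indeed, a path of bonds can then skip any two deleted atoms.

### 3.3 Geometric Completeness of the Full Lists

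The twists of Sec. 2.3 are caused by the choice of references. They disappear when all angles and torsions are recorded.

**Proposition 3.** *Let $G$ be 2-connected and $P$ generic. If $G$ is not a complete graph, the full lists are complete at $(G,P)$. If $G$ is a complete graph, the 3D graphs on $n$ nodes with the same full lists are, up to equivalence, $(G,P)$ and its mirror image.*

*Proof.* Let $(G',P')$ have $n$ nodes and the same full lists. By Lemmas 3 and 4, the edge matching preserves cycles and adjacency of edges in both directions. Pairwise adjacent edges share a node unless they form a triangle. So the matching comes from a graph isomorphism, and we may assume that $G'=G$ and that $\sigma$ fixes lengths and angles. The claim is clear for a triangle, so let $n\ge4$.

Fix an edge $ij$, and put $A=\mathcal N_i\setminus\{j\}$ and $B=\mathcal N_j\setminus\{i\}$. For $x\in A\cup B$, let $\alpha_x$ and $\alpha'_x$ be its azimuths about this edge in $P$ and $P'$. We have

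$$\alpha'_x-\alpha'_y=\pm(\alpha_x-\alpha_y)\tag{2}$$

when $x,y$ are both in $A$ or both in $B$, since all angles agree. By Lemma 6, (2) also holds when $x\in A$ and $y\in B$ lie in one component of $G-\{i,j\}$.

Form an auxiliary graph on $A\cup B$ from these pairs. If $G-\{i,j\}$ is connected, this graph is complete. Otherwise, every component meets both $A$ and $B$, so these two cliques have two disjoint links, each an edge or a shared node. In either case, the auxiliary graph is connected and has no cut node.

Summing (2) around a cycle with unequal signs gives a nontrivial integer relation among the azimuths of $P$. Azimuths can be varied independently, so these finitely many relations fail for generic $P$. All signs therefore agree. Heights along the axis and distances from it also agree, so an isometry $h_{ij}$ carries $P$ to $P'$ on $\mathcal N_i\cup\mathcal N_j$. This set has at least four nodes, so $h_{ij}$ is unique.

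If $A\ne B$, then $h_{ij}$ preserves orientation. To see this, take $a\in A\setminus B$, exchanging $i$ and $j$ if needed. Choose $b\in B$ in the component of $a$. Only one torsion has axis $\{i,j\}$ and tips $\{a,b\}$, so Lemma 6 preserves its signed value.

For adjacent edges $ij$ and $jl$, the two isometries agree on $j$ and its neighbors. If $j$ has degree at least three, they coincide. If $j$ has degree two, both edges have $A\ne B$, as $G$ is 2-connected and is not a triangle. Both isometries then preserve orientation and agree on three non-collinear points, so again they coincide.

Thus one isometry carries $P$ to $P'$. It preserves orientation unless $A=B$ for every edge, which means that $G$ is complete. In that case, each torsion $[a,b]_{ij}$ occurs together with its negative $[b,a]_{ij}$, so the mirror image has the same lists. ∎

### 3.4 Efficiency

**Efficiency via Sorting:** The four lists contain $6m-3n$ numbers and can be computed and sorted in $O(nk\log n)$ time. The full lists contain $O(nk^3)$ numbers when all degrees are $O(k)$, but need no references.

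**Efficiency versus Depth:** A model without message passing has the form $\rho\big(\sum_{ij}f(d_{ij},\theta_{ij},\phi_{ij},\tau_{ij})\big)$. With an injective multiset encoder [9], it retains exactly the bag. One injective message passing layer, followed by injective pooling, also retains which tuples share a tail. Generic lengths then pair the arcs, and Lemma 1 recovers the conformation. The optimal depth at a generic connected 3D graph is therefore zero or one, and Proposition 1 decides which.

## 4 Lower Bounds

**Cut nodes.** Join two triangles by a path of $2r+1$ edges that alternate between long and short, starting with a long edge. The $r$ short edges are mutual bridges with tuples $(d,0,0,\tau)$. Permuting their pairs $(d,\tau)$ preserves all three representations. For generic positions, at least $r!/2$ inequivalent conformations on $2r+6$ nodes therefore share each representation.

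**Separating edges.** Take a ladder with $r$ rungs, all shorter than its rail edges. Make both rail edges of each step longer than both of the preceding step. Each interior rung is a mutual pair with exactly one free component. By Corollary 1, exactly $2^{r-2}$ inequivalent 3D graphs share the bag, for generic positions in this open set. So 2-connectivity alone is insufficient in Proposition 2, although it suffices for the full lists of the same ladders.

**Non-generic positions.** Take a ring of alternating short and long edges that contains a planar zigzag. Choose two short edges inside the zigzag with equal directions and equal $\tau$, and let all edge lengths be distinct. Exchanging their lengths preserves closure and every edge direction. This gives an inequivalent conformation with the same three representations.

**Precision.** Near-collisions on rings are much more common than exact ones. Consider paths and rings whose lengths alternate between $[1,1.1]$ and $[1.2,1.3]$, with angles in $[\pi/6,5\pi/6]$. Fix such a path with $O(r)$ edges. Select $r$ short edges of distinct lengths, none among its first three or last three edges. An *ordering* permutes their pairs $(d,\tau)$ and keeps the other lengths, angles and torsions.

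**Proposition 4.** *For large $r$, all but a fraction $(r!)^{-1/2}$ of the orderings have the following property. Every such ring containing the path in that ordering has a second conformation in which the selected edges are ordered differently, while the two bags can be matched with entrywise error $2^{-\Omega(r\log r)}$.*

*Proof.* Fix the first three nodes of the path. The positions of its last three nodes lie in a cube of side $O(r)$ in $\mathbb R^9$. Divide this cube into at most $\sqrt{r!}$ cells of diameter $\varepsilon=O\big(r(r!)^{-1/18}\big)$. At most $\sqrt{r!}$ orderings are alone in their cells.

For any other ordering, substitute a different ordering from the same cell into the ring, leaving the last three nodes in place. The references are unchanged for large $r$. Apart from the permutation, only the tuples near these three nodes change. They change by $O(\varepsilon)$, because lengths and angles are bounded away from degeneracy. ∎

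## 5 Related Work

*Unlabeled distance geometry* recovers a graph and its positions from unordered lengths [2, 3]. Garamvölgyi, Gortler and Jordán [10] remove the need to know the number of nodes when both structures are generic. Their guarantee also assumes global rigidity. Unordered bonds, angles and torsions have been used as practical descriptors, for example by Huang and von Lilienfeld [15]. We know of no earlier theorem like Proposition 3 for these quantities.

*Expressivity of 3D graph networks* is usually studied with message passing [13]. Sverdlov and Dym [7] prove generic separation for equivariant networks on connected graphs and for distance-based networks on globally rigid graphs. Our one-layer observation in Sec. 3.4 is in the same spirit. Hordan et al. [11] point out that ComENet's guarantee does not treat permutations. They and Dym et al. [12] obtain completeness on all point clouds using all pairs of points. Non-generic collisions of unordered descriptors are given by Pozdnyakov et al. [14].

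## 6 Conclusions, Limitations, and Outlook

For generic connected 3D graphs of minimum degree two or more, ComENet's tuples need message passing only to resolve regluings and twists at mutual pairs. When no node or adjacent pair separates the graph, even the grouping of numbers into tuples is unnecessary.

These are statements about exact identifiability. We give no efficient decoder and no experiments, and Proposition 4 shows that recovery can be severely ill-conditioned. Our classification is exact for the bag, while our conditions for the lists are only sufficient. Two questions remain open: an exact classification for the lists, and stability for graphs with many short cycles.

## A Appendix

### A.1 Proof of Lemma 1

The complement of $\Omega$ is a finite union of algebraic sets of codimension two, so $\Omega$ is connected.

First consider ComENet's coordinates. Choose a rooted spanning forest, and let $\Omega_0\subset\Omega$ consist of the positions in which every root frame is the identity. This is an open subset of a linear space of dimension $3n-6c$. Normalizing each component maps $\Omega$ continuously onto $\Omega_0$, so $\Omega_0$ is connected and $\mathcal T(\Omega_0)=M$.

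For any $y\in Y$, multiplying the poses (1) along the forest assigns a frame and a position to every node. This analytic map is a left inverse of $\mathcal T$ on $\Omega_0$. Hence $\mathcal T$ embeds $\Omega_0$ analytically.

If $P_t\in\Omega_0$ and $\mathcal T(P_t)\to y\in Y$, the left inverse shows that $P_t$ converges. The limit has positive edge lengths and angle coordinates in $(0,\pi)$, so it lies in $\Omega_0$. Thus $M$ is closed.

All cycles close on $M$. Conversely, if they close at $y$, the constructed frames satisfy (1) on every edge. Each neighbor $j$ then has spherical coordinates $(d_{ij},\theta_{ij},\phi_{ij})$ in $F_i$. So the constructed positions lie in $\Omega$ and have frames $F_i$. Equation (1) gives the prescribed rotation angles, and hence $y\in M$.

For the full lists, choose arbitrary references. Each $\theta$ is a listed angle, and each $\tau$ is a listed torsion or zero. For any neighbor $b\ne i$ of $f_i$,

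$$\phi_{ij}=[s_i,b]_{if_i}-[j,b]_{if_i},$$

where each term is a listed torsion or zero. We again obtain an analytic left inverse, and the embedding and closedness arguments apply unchanged. ∎

### A.2 Proof of Lemma 2

There are finitely many choices of $G'$, of references in both graphs, and of $\sigma$. For each choice, consider

$$\{P\in\Omega:\sigma\mathcal T(P)\in M'\}.$$

By Lemma 1, this set is closed in $\Omega$ and is locally the zero set of analytic functions. Since $\Omega$ is connected, the set is either all of $\Omega$ or has measure zero. We exclude all sets of the second kind from the generic positions.

The hypothesis now gives $\sigma(M)\subset M'$. Since $\dim M=3n-6$, the graph $G'$ is connected and the dimensions agree. Thus $\sigma(M)$ is open and closed in the connected manifold $M'$, and so equals it. ∎

### A.3 Proof of Lemma 3

Let $S$ be a set of edges and let $e\notin S$. If a path in $S$ joins the ends of $e$, then $d_e\le\sum_{e'\in S}d_{e'}$ throughout $M$. Otherwise, this inequality fails after we translate the $S$-component of one end far away in a generic direction. So $M$ determines which edge sets join the ends of each edge, and hence determines the cycles. ∎

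### A.4 Proof of Lemma 4

A *triangle partition* divides the nodes into three connected, pairwise adjacent parts. It is described by the set $S$ of edges inside the parts and by the three *classes* of edges between them.

This description depends only on cycles. A maximal forest in $S$ has $n-3$ edges, and no edge outside $S$ has its ends joined in $S$. Two outside edges have the same class exactly when they form a cycle with edges of $S$. By Lemma 3, $G'$ has a triangle partition with the same $S$ and the same classes.

Fix a scalene triangle. Consider all sequences in $M$ along which the lengths in $S$ tend to zero and the three classes tend to the three side lengths. An angle whose sides lie in different classes tends to the corresponding angle of the triangle. Any other angle has its nodes in at most two parts, so along a suitable sequence its sine tends to zero. Consequently, if one of two matched angles has its sides in two different classes, the other has its sides in those same classes.

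Now let the given angle have sides $ia$ and $ib$. They lie on a cycle, so $a$ and $b$ belong to one component $K$ of $G-i$. Fix a spanning tree of $K$, and let $A$ be the connected set of nodes outside $K$. Deleting any edge of the tree path from $a$ to $b$ splits $K$ into parts $B$ and $C$. This gives a triangle partition $(A,B,C)$.

The classes $AB$ and $AC$ consist of edges at $i$. Viewed in $G$, the sides of the matched angle are therefore edges $ia'$ and $ib'$ with $a',b'\in K$. Moreover, the tree path between $a'$ and $b'$ contains the tree path between $a$ and $b$.

Each edge of the path between $a'$ and $b'$ likewise gives a triangle partition, which must separate $a$ from $b$. The paths coincide, so $\{a',b'\}=\{a,b\}$. ∎

### A.5 Proof of Lemma 5

Let $S(e)$ consist of the edges of $\beta$ that are longer than $e$ at $P$ and form an angle coordinate with $e$. By Lemma 4, this set is the same in both graphs. In either graph, it consists of the other edges of $\beta$ at those ends where $e$ is first.

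The number of such ends equals the number of edges of $S(e)$ on any cycle through $e$. It is therefore preserved by Lemma 3. This also settles the case of one end.

Suppose that $e=uv$ is first at both ends. Every edge of $S(e)$ leads to a component of $G-\{u,v\}$ adjacent to both $u$ and $v$. Two edges leading to the same component lie on a cycle that contains no other edge of $S(e)$. In either graph, they meet different ends of $e$ exactly when this cycle contains $e$. So the edges leading to each component either all keep their ends or all exchange them. ∎

### A.6 Proof of Lemma 6

Let the dihedral be $[a,b]_{ij}$, and let $K$ be the component containing its tips. Fix a spanning tree of $K$. Delete an edge of the tree path from $a$ to $b$, obtaining parts $B\ni a$ and $C\ni b$. Put $D=\{j\}$, and let $A$ contain all remaining nodes. The part $A$ is connected because every component of $G-\{i,j\}$ is adjacent to $i$.

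Collapse these four parts onto the vertices of a tetrahedron with six distinct dihedral angles. Consider all sequences in $M$ along which the following coordinates tend to their collapsed values: every length, and every angle whose nodes lie in three different parts. This family of sequences is preserved by $\sigma$.

Along any such sequence, each part shrinks to a point. The distances $AD$ and $BC$ are prescribed by edges. In both choices of coordinates, each tip of a dihedral is joined to its axis by an edge, and the angle between that edge and the axis is a coordinate. The triangles $ADB$ and $ADC$ are therefore prescribed by two sides and their included angle. So the limiting tetrahedron is determined up to isometry.

If the nodes of a dihedral coordinate lie in four different parts, its cosine tends to the cosine of the corresponding dihedral angle of the tetrahedron. These six values are distinct and lie in $(-1,1)$. If its nodes lie in at most three parts, we can keep them coplanar along a suitable sequence, and its cosine is then $\pm1$.

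The matched dihedral thus has its axis between $A$ and $D$, and its tips in $B$ and $C$. In particular, its axis contains $j$. Exchanging the roles of $i$ and $j$ shows that its axis also contains $i$.

Its tips $a',b'$ are separated by every edge of the tree path from $a$ to $b$. Applying the same argument to $\sigma^{-1}$, with the same tree, shows that the two tree paths coincide. Hence $\{a',b'\}=\{a,b\}$. ∎
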